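# Early-Stopped Symmetric Matrix Factorization Does Not Learn the Trace Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped mirror descent obeys excess risk bounds that require nothing of the design beyond boundedness, and gradient flow on the factorization $u\odot u$ inherits them. We ask whether a bound of this kind, at any rate, survives for the matrix factorization $UU^{\mathsf T}$. None does. For every large $n$, we construct a bounded, well-specified trace regression model in dimension at most $2n^3$, with a rank-two signal of trace at most one. With probability tending to one, the excess risk of factorized gradient flow exceeds an absolute constant at every time and for every initialization scale, and so does the excess risk of every average of iterates. Mirror descent attains the rate $n^{-1/2}$, up to logarithms, on the same data. The design matrices are diagonal except for two $2\times2$ blocks.

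## 1 Introduction

In trace regression, we are given $n$ independent pairs $(X_i,Y_i)$ with common law $P$, where $X_i$ is a symmetric $d\times d$ matrix and $Y_i\in\mathbb R$. A symmetric matrix $W$ predicts $\langle X,W\rangle=\operatorname{tr}(XW)$. Its risk and empirical risk are
$$R(W)=\mathbb E(\langle X,W\rangle-Y)^2,\qquad R_n(W)=\frac1n\sum_{i=1}^n(\langle X_i,W\rangle-Y_i)^2 .$$
We call $P$ *bounded* if $\|X\|_{\rm op}\le1$ and $|Y|\le1$. Performance is measured by the excess risk over the trace ball:
$$\mathcal E(W)=R(W)-\min_{V\in\mathcal F}R(V),\qquad \mathcal F=\{V\succeq0:\operatorname{tr}V\le1\}.$$

Vaškevičius, Kanade and Rebeschini [1] showed that early stopping makes unconstrained mirror descent a learning algorithm for every bounded distribution. One of their applications concerns Hadamard factorizations, the vector case of matrix factorization. By modelling the updates as mirror descent, they obtain a prediction bound without the restricted isometry property used in earlier work. We study the matrix model itself, trained by the gradient flow
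$$W_t=U_tU_t^{\mathsf T},\qquad \dot U_t=-\nabla R_n(W_t)\,U_t. \tag{1}$$

When the design matrices commute and $W_0$ is a multiple of the identity, (1) is mirror descent, and the argument of [1] gives excess risk $n^{-1/2}$ up to logarithms. In general, (1) is not mirror descent, and its limit need not minimize the nuclear norm. Neither fact rules out early stopping, which only needs the path to pass near a good predictor once, for one initialization scale. One might therefore expect non-commutativity to cost a slower rate. This leads to our question.

*Does the path of (1) come with any excess risk guarantee that holds for all bounded distributions?*

Theorem 2 gives a negative answer in dimension polynomial in $n$. It exhibits a single hyperplane that separates the signal, by a constant margin, from the trajectories at all initialization scales. Consequently, no rule for choosing the scale and the stopping time achieves vanishing worst-case excess risk, even if the rule knows $P$. Averaging iterates or runs does not help either.

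### 1.1 Background

**Mirror descent.** For a mirror map $\psi$ with Bregman divergence $D_\psi$, continuous-time mirror descent solves $\frac d{dt}\nabla\psi(W_t)=-\nabla R_n(W_t)$. By [1, Theorem 1], for every reference point $W'$ and every $\varepsilon>0$, there is a time $t^\star\le2D_\psi(W',W_0)/\varepsilon$ such that
$$D_\psi(W',W_{t^\star})\le D_\psi(W',W_0),\qquad R_n(W_{t^\star})-R_n(W')+\frac1n\sum_{i=1}^n\langle X_i,W_{t^\star}-W'\rangle^2\le\varepsilon. \tag{2}$$
The second inequality is the offset condition, which originates in [2].

**Factorized gradient flow.** Along (1), the loss is non-increasing and $\int\|\dot U_t\|_F^2\,dt$ is finite, so the flow exists for all times. With $S=-\nabla R_n(W)$, we have
$$\dot W=SW+WS .$$
Suppose that the loss depends only on certain disjoint diagonal blocks of $W$. Then these blocks form a closed system. Each block $W^{(j)}$ satisfies the same equation with the corresponding block $S^{(j)}$, and
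$$\tfrac d{dt}\log\det W^{(j)}=2\operatorname{tr}S^{(j)}. \tag{3}$$

**Initializations.** We allow $U_0$ to have any number of columns. It has *scale* $\gamma>0$ if every $2\times2$ principal submatrix of $W_0$ has its eigenvalues in $[\gamma/2,2\gamma]$. This covers $U_0=\sqrt\gamma I$. With high probability, it also covers matrices with i.i.d. centered Gaussian entries and at least $C\log d$ columns. Throughout, $L=\log(1/\gamma)$.

## 2 Summary of Techniques and Main Results

The construction rests on a least squares problem in two symmetric $2\times2$ matrices $A$ and $B$. Let $z_A=(A_{11}-A_{22},\,2A_{12})$, define $z_B$ likewise, and put
$$s=\tfrac12(\operatorname{tr}A+\operatorname{tr}B),\qquad h=\operatorname{tr}A-\operatorname{tr}B,\qquad z=(z_1,z_2)=\tfrac12(z_A+z_B).$$
Consider the sum of five squares
$$Q(A,B)=\tfrac12(s-2)^2+\tfrac12z_2^2+(z_1-h)^2+|z_A-z_B|^2 ,$$
which vanishes at $A=B=I$. Write $G_A=-\nabla_AQ$ and $G_B=-\nabla_BQ$. Let $\Pi_\phi$ be the orthogonal projection onto the line spanned by $(\cos\frac\phi2,\sin\frac\phi2)$. The following identity shows that $Q$, restricted to rank-one pairs, has a whole circle of minimizers.

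**Lemma 1.** *For all $\mathbf a,\mathbf b\in\mathbb R^2$,*
$$Q(\mathbf a\mathbf a^{\mathsf T},\mathbf b\mathbf b^{\mathsf T})=1+(s-1)^2+\tfrac12(z_1-2h)^2+\tfrac72\det(\mathbf a,\mathbf b)^2 .$$
*The three squared functions vanish together exactly on the* valley
$$A=(1+\tfrac14\cos\phi)\Pi_\phi,\qquad B=(1-\tfrac14\cos\phi)\Pi_\phi,\qquad\phi\in\mathbb R.$$
*On the valley, their differentials in $(\mathbf a,\mathbf b)$ are linearly independent, $z=(\cos\phi,\sin\phi)$, and*
$$G_A=(1+2\cos\phi)(I-\Pi_\phi),\qquad G_B=(1-2\cos\phi)(I-\Pi_\phi).$$

*Proof.* For rank-one pairs, $|z_A|=\operatorname{tr}A$, $|z_B|=\operatorname{tr}B$, and $\langle z_A,z_B\rangle=\operatorname{tr}A\operatorname{tr}B-2\det(\mathbf a,\mathbf b)^2$. Hence
$$z_2^2=s^2-z_1^2-\det(\mathbf a,\mathbf b)^2,\qquad |z_A-z_B|^2=h^2+4\det(\mathbf a,\mathbf b)^2 .$$
Substitution gives the identity. The squares vanish exactly when $A$ and $B$ are multiples of one $\Pi_\phi$, with $s=1$ and $h=\frac12\cos\phi$. At such a point, the Jacobian of $(s,\,z_1-2h,\,\det(\mathbf a,\mathbf b))$ with respect to $\operatorname{tr}A$, $\operatorname{tr}B$ and the angle of $\mathbf b$ has determinant $\pm2|\mathbf a||\mathbf b|\ne0$.

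For $v\in\mathbb R^2$, let $\sigma(v)=\begin{pmatrix}v_1&v_2\\v_2&-v_1\end{pmatrix}$. Differentiating $Q$ at arbitrary $A,B$ gives
$$G_{A},\,G_{B}=\Big(1-\frac s2\pm2(z_1-h)\Big)I-\sigma\Big(\big(z_1-h,\tfrac{z_2}2\big)\pm2(z_A-z_B)\Big), \tag{4}$$
with the upper signs for $G_A$. On the valley, $z_1-h=\frac12\cos\phi$, $z_A-z_B=\frac12(\cos\phi)z$ and $I-\sigma(z)=2(I-\Pi_\phi)$. The last claim follows. ∎

We attach $A$ and $B$ to the first two $2\times2$ diagonal blocks of $W$ by
$$A=M_A^{1/2}W^{(1)}M_A^{1/2},\quad B=M_B^{1/2}W^{(2)}M_B^{1/2},\qquad M_A=\operatorname{diag}(1,m),\quad M_B=\operatorname{diag}(\tfrac12,\tfrac14),$$
where $m=10^{-3}$. By (3), near the valley $\log\det A$ and $\log\det B$ change at approximately the rates
$$\lambda_A(\phi)=(1+2\cos\phi)\big(1-\cos\phi+m(1+\cos\phi)\big),\qquad \lambda_B(\phi)=\tfrac14(1-2\cos\phi)(3-\cos\phi).$$
For every $\phi$, at least one rate is positive, so every point of the valley is unstable. However, with $\phi_*=\arccos(-3/4)$,
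$$\lambda_A(0)=6m,\qquad\lambda_B(0)=-\tfrac12,\qquad\lambda_A(\phi_*)\le-\tfrac78,\qquad\lambda_B(\phi_*)\le3. \tag{5}$$
A path that spends between a twentieth and a tenth of its time at $\phi_*$, and the rest at $0$, drives *both* determinants to zero. It therefore does not escape.

Because the valley is flat, an arbitrarily weak force can move the path back and forth. We generate this force inside the same least squares problem, using diagonal entries of $W$ that grow to their targets at geometrically spaced times. We call these entries *timers*. A number of timers of order $\log n$ holds the path in the valley until another part of the model has overfitted the noise.

**Summary of contributions:**

1. Theorem 1 shows that the factorized flow can stay at a constant loss for a time exponential in the dimension. The design and the trace of the signal are bounded by absolute constants, and the effect tolerates sampling errors.
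2. Theorem 2, our main statistical result, gives a constant lower bound on the excess risk over the convex hull of the trajectories at all scales.

### 2.1 Comparison with Related Work

Gunasekar et al. [3] related the limit of (1) to nuclear norm minimization for commuting designs, and conjectured the same in general. Under restricted isometry, early-stopped factorized gradient descent recovers low-rank matrices [4, 5], including from noisy data [6]. For mirror descent, the bounds of [1] need no such condition, and they have since been sharpened and extended [7, 8]. Mirror descent with spectral entropy was applied to matrix sensing in [9]. Berthier and Pillaud-Vivien [10] observe numerically that it can visit different saddles from (1).

The closest negative results are due to Razin and Cohen [11] and to Li, Luo and Lyu [12]. The former give matrix completion problems in which the norms of a factorized model diverge as the loss vanishes. The latter refute the conjecture of [3] for (1). Both concern the solution approached as noiseless data are fitted, and [12] takes $\gamma\to0$, a limit in which the bound of [1] is itself void. The works [13, 14] show that non-commuting parametrizations are in general not mirror descent, which rules out one method of proof. To our knowledge, none of this literature excludes a distribution-free guarantee for the best iterate at the best scale.

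Several ingredients of our proof have precedents.

- Du et al. [15] obtain exponential escape times on a specially built non-convex function, where each saddle prolongs the stay at the next. Polynomial slowdowns in matrix sensing appear in [16].
- That switching between unstable systems can produce stability is classical [17], as is slow motion along a manifold of equilibria [18].
- The timers use the incremental learning effect of [19].
- Our treatment of large scales uses coordinates unseen in the sample, as in [20].

## 3 Main Results

We first define the loss. Let $k$ be an even integer and $\chi>0$ a small constant. Set
$$\tau_0=4,\qquad\tau_{2j-1}=4\cdot2^j,\qquad\tau_{2j}=\tfrac{21}{20}\tau_{2j-1}\qquad(1\le j\le k/2),$$
so that $\frac{21}{20}\le\tau_i/\tau_{i-1}\le2$. Let $\phi_i=0$ for even $i$ and $\phi_i=\phi_*$ for odd $i$. Define
$$F(\tau)=\chi^{-3}\Big(\frac1{k\tau}+\frac1{\sqrt{\tau\tau_k}}\Big),\qquad f_i=F(\tau_i)(\cos\phi_i,\sin\phi_i)\quad(0\le i<k),\qquad f_k=0.$$
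For $1\le i\le k$, define
$$v_i=f_{i-1}-f_i,\qquad\mu_i=\chi^{-10}\Big(\frac1k+\sqrt{\frac{\tau_i}{\tau_k}}+\frac1{\sqrt{\tau_i}}\Big).$$
Since $|v_i|\le3F(\tau_i)$ and the $\tau_i$ grow geometrically,
$$\tau_i|v_i|\le3\chi^7\mu_i,\qquad\sum_{j\ge i}|v_j|\le CF(\tau_i),\qquad\sum_i\mu_i\le C\chi^{-10},\qquad\sum_i\frac1{\tau_i\mu_i}\le C. \tag{6}$$

For $W$ of size $k+4$, let $x_1,\dots,x_k$ be its last $k$ diagonal entries, which are the timers. Put
$$\mathcal L(W)=Q(A,B)+\sum_{i=1}^k\frac{\mu_i}{4\tau_i}\rho_i^2,\qquad\rho_i=1-\frac{x_i+2\tau_i\langle v_i,z\rangle}{\mu_i}.$$
Let $U'$ be the two-column matrix obtained by stacking $M_A^{-1/2}$, $M_B^{-1/2}$ and the rows $(\sqrt{\mu_i},0)$. Then $W'=U'U'^{\mathsf T}$ has rank two and $\mathcal L(W')=0$. We can therefore write
$$\mathcal L(W)=\sum_{j=1}^{k+5}p_j\langle H_j,W-W'\rangle^2,\qquad\|H_j\|_{\rm op}\le1. \tag{7}$$
The five weights coming from $Q$ are absolute constants. For timer $i$, the measurement is $\frac{\chi^3}6(x_i+2\tau_i\langle v_i,z\rangle)$ and the weight is $9\chi^{-6}/(\tau_i\mu_i)$. By (6), both $\operatorname{tr}W'$ and $\sum_jp_j$ are bounded independently of $k$.

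To allow for sampling errors, we call $\widetilde{\mathcal L}$ a *$\delta$-perturbation* of $\mathcal L$ if it arises as follows.

- Each square in $Q$ is multiplied by a factor within $\delta/\tau_k$ of one, and a constant of size at most $\delta/\tau_k$ is added to the expression being squared.
- The term of timer $i$ is multiplied by a factor $\kappa_i$ within $\delta$ of one, and a constant of size at most $\delta$ is added to $\rho_i$.

**Theorem 1.** *There are absolute constants $\chi,\delta,k_0>0$ with the following property. Let $k\ge k_0$ be even and let $\gamma\le e^{-k}$. Run (1) on any $\delta$-perturbation of $\mathcal L$, from any initialization of scale $\gamma$. Then*
$$s\le\tfrac32,\quad\text{and hence}\quad\mathcal L(W_t)\ge\tfrac18,\qquad\text{for all }0\le t\le2^{k/2}\log(1/\gamma).$$

For the noiseless loss (7), the offset quantity in (2) equals $2\mathcal L$. Entropic mirror descent makes it smaller than any fixed constant in time $O(\log(1/\gamma))$. At $\gamma=e^{-k}$, Theorem 1 shows that the factorized flow needs time at least $\gamma^{-1/3}$ to bring it below $1/4$.

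We use the following conventions in the rest of this section. The constants $c,C$, and those in $O(\cdot)$, are absolute and do not depend on $\chi$. We first fix $\chi$ small enough. The notation $o(\cdot)$ then refers to $k\to\infty$ and $\delta\to0$, uniformly over $L\ge k$, the time, the initialization and the perturbation. The symbol $\rho_i$ includes the added constant. Derivatives of absolute values and distances are understood almost everywhere.

The flow reads
$$\dot A=M_AS_AA+AS_AM_A,\qquad\dot B=M_BS_BB+BS_BM_B,\qquad\dot x_i=\kappa_ix_i\rho_i/\tau_i,$$
where
$$S_{A}=G_{A}+\tfrac12\sigma(f)+O\big((1+s)\delta/\tau_k\big),\qquad f=\sum_{i=1}^k\kappa_i\rho_iv_i, \tag{8}$$
and likewise for $S_B$. The vector $f$ is the force exerted by the timers.

Let $T_i=\tau_iL$. *Epoch* $0$ is $[0,T_1]$, and epoch $i\ge1$ is $[T_i,T_{i+1}]$. For $i\ge1$, *window* $i$ is $[(1-\chi)T_i,(1+\chi)T_i]$. The windows are disjoint. Put $\bar F(t)=F(\max\{t,T_0\}/L)$. Since $t\bar F(t)$ is non-decreasing and $L\ge k$,
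$$\bar F(t')\le\frac t{t'}\bar F(t)\le e^{(t-t')/t'}\bar F(t)\quad(0<t'\le t),\qquad\frac{\chi^{-3}}{\max\{t,T_0\}}\le\bar F(t)=o(1). \tag{9}$$
In particular, $e^{-ct}=o(\bar F(t))$ for $t\ge L/10$.

The proof of Theorem 1 uses three lemmas. The first shows that the timers produce the force $f_i$ during epoch $i$.

**Lemma 2.** *At all times, $s\le C\chi^{-5}$ and $|f|=o(1)$. Moreover, let $t\le T_{k-2}$, and suppose that $|\dot z|\le\chi^{-1}\bar F$ on the possibly empty interval $[T_0,t]$. Then*
$$f(t)=\alpha_0(1,0)+\alpha_1(\cos\phi_*,\sin\phi_*)+O(\chi^2\bar F(t)),$$
*where $\alpha_0,\alpha_1\ge0$ and $\frac12\bar F(t)\le\alpha_0+\alpha_1\le3\bar F(t)$. Outside the windows, $\alpha_1=0$ in even epochs and $\alpha_0=0$ in odd epochs.*

*Proof.* The initial loss is at most $C\chi^{-10}$ by (6), so $|z|\le s\le C\chi^{-5}$ at all times. Put $y_i=x_i/\mu_i$. Using (6) again,
$$\tfrac d{dt}\log y_i=\kappa_i\rho_i/\tau_i,\qquad\rho_i=1-y_i+O(\chi^2),\qquad\log y_i(0)=-(1+o(1))L .$$
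This has three consequences.

(i) We always have $0<y_i\le1+O(\chi^2)$, so $\kappa_i\rho_i$ is within $O(\chi^2)$ of $[0,1]$. Hence $|f|\le CF(\tau_1)=o(1)$.

(ii) For $t\le(1-\chi)T_i$, we have $y_i\le e^{-\chi L/2}$, so $\kappa_i\rho_i=1+O(\chi^2)$.

(iii) The function $\log y_i$ grows at rate at least $(1-O(\chi^2))/\tau_i$ while $y_i\le\chi^2$, and at rate at least $1/(4\tau_i)$ while $y_i\le\frac12$. Hence $y_i\ge\frac12$ from time $T_i'=(1+\chi/2)T_i$ onwards.

We now show that timers whose windows have passed exert a negligible force. We have
$$\dot\rho_i=-\frac{\kappa_iy_i}{\tau_i}\rho_i-\frac{2\tau_i}{\mu_i}\langle v_i,\dot z\rangle.$$
For $t\ge(1+\chi)T_i$, (iii), (6) and (9) therefore give
$$|\rho_i(t)|\le2e^{-(t-T_i')/(3\tau_i)}+6\chi^7\int_{T_i'}^te^{-(t-t')/(3\tau_i)}|\dot z(t')|\,dt'\le2e^{-\chi t/(9\tau_i)}+36\chi^6\tau_i\bar F(t).$$
Here we used $t'\ge6\tau_i$ and $t-T_i'\ge\chi t/3$.

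Multiply by $|v_i|$ and sum over these $i$. By (6), the second terms contribute $O(\chi^3\bar F(t))$. Since $|v_i|\le3(t/T_i)\bar F(t)$, the first terms contribute at most $6ke^{-\chi L/9}\bar F(t)=o(\bar F(t))$.

If $t$ lies in epoch $i$ and in no window, then (ii) and (6) give
$$f=\sum_{j>i}v_j+O(\chi^2\bar F)=f_i+O(\chi^2\bar F).$$
If $t$ lies in window $i$, there is the additional term $\kappa_i\rho_i(f_{i-1}-f_i)$. By (i), $f$ is then within $O(\chi^2\bar F)$ of the segment from $f_i$ to $f_{i-1}$. The bounds on $\alpha_0+\alpha_1$ follow from (9) and $\tau_i\le2\tau_{i-1}$. ∎

The second lemma brings the path to the valley.

**Lemma 3.** *There is a time $t_0\in[L/10,2L]$ such that $s\le\frac32$ on $[0,t_0]$ and, at time $t_0$,*
$$\|A-\tfrac54\Pi_0\|+\|B-\tfrac34\Pi_0\|\le\chi^2,\qquad\det A\le e^{-L/2},\qquad\det B\le e^{-t_0/4}.$$

*Proof.* By Lemma 2 and (8), $S_A=G_A+o(1)$ and $S_B=G_B+o(1)$. Write
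$$A=a\begin{pmatrix}1&\theta_A\\\theta_A&\theta_A^2+\omega_A\end{pmatrix},\qquad B=b\begin{pmatrix}1&\theta_B\\\theta_B&\theta_B^2+\omega_B\end{pmatrix}.$$
With $N=M_AS_A$, the equation for $A$ becomes
$$\begin{aligned}
\tfrac d{dt}\log a&=2(N_{11}+N_{12}\theta_A),\\
\dot\theta_A&=N_{21}+(N_{22}-N_{11})\theta_A+N_{12}(\omega_A-\theta_A^2),\\
\tfrac d{dt}\log\omega_A&=2(N_{22}-N_{11})-4N_{12}\theta_A ,
\end{aligned}\tag{10}$$
and likewise for $B$. By (4),
$$(G_A)_{12}=-\tfrac92a\theta_A+\tfrac72b\theta_B,\qquad(G_B)_{12}=\tfrac72a\theta_A-\tfrac92b\theta_B .$$
At the points $(A,B)=(a\Pi_0,b\Pi_0)$, the same formula gives
$$G_A=\operatorname{diag}\big(1-\tfrac{11}4a+\tfrac{13}4b,\ 1+\tfrac14a+\tfrac94b\big),\qquad G_B=\operatorname{diag}\big(1+\tfrac{13}4a-\tfrac{27}4b,\ 1-\tfrac74a+\tfrac14b\big).$$

*Step 1: alignment.* Initially, $a$ and $b$ are of order $\gamma$, and the other four coordinates are $O(1)$. While $A$ and $B$ are $o(1)$, we have $S_A,S_B=I+o(1)$, and the traces of $W^{(1)},W^{(2)}$ grow at exponential rate at most $2+o(1)$. So $A$ and $B$ remain $o(1)$ until $t_1=L/10$.

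On this interval, (10) shows that $\theta_A,\theta_B$ stay bounded and contract to $o(1)$, while $\omega_A,\omega_B$ decay exponentially. Up to $o(1)$, the logarithms of $a$, $b$, $a\omega_A$ and $\omega_B$ change at the rates $2$, $1$, $2m$ and $-\frac12$. At time $t_1$, we thus have $a\ge b\ge\gamma$ and $a\ge\gamma e^{L/10}$.

*Step 2: growth of $b$.* Let $\zeta$ be a small absolute constant. Let $t_2$ be the first time after $t_1$ at which one of $b,|\theta_A|,|\theta_B|,\omega_A,\omega_B$ equals $\zeta$. On $[t_1,t_2]$,
$$\tfrac d{dt}\log a=2-\tfrac{11}2a+O(\zeta),\qquad\tfrac d{dt}\log b=1+\tfrac{13}4a+O(\zeta).$$
Hence $a(t_1)\le a\le\frac4{11}+O(\zeta)$ and $t_2\le\frac32L$. We also have $a\ge b$, because $a/b$ increases whenever $a\le\zeta$. Next, (10) gives
$$\dot\theta_A=\Big[m\big(1-\tfrac{17}4a\big)-\big(1-\tfrac{11}4a\big)+O(\zeta)\Big]\theta_A+O(\zeta)\theta_B+o(1).$$
The affine function of $a$ in the bracket equals $m-1$ at $a=0$ and $-6m/11$ at $a=4/11$. So the bracket is at most $-m/2$.

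For $B$, we have $N_{22}-N_{11}\le-\frac14+O(\zeta)$, and therefore
$$\tfrac d{dt}|\theta_B|\le-\tfrac15|\theta_B|+|\theta_A|+o(1).$$
Thus $V=|\theta_A|+\frac m4|\theta_B|$ satisfies $\dot V\le-cV+o(1)$, and it stays $o(1)$. Finally, $\frac d{dt}\log(a\omega_A)\le3m$ and $\frac d{dt}\log\omega_B\le-\frac13$. Together with Step 1, this gives
$$a\omega_A\le C\gamma e^{3mt},\qquad\omega_B\le Ce^{-t/3}\qquad(t\le t_2). \tag{11}$$
Since $a\ge\gamma e^{L/10}$, both $\omega_A$ and $\omega_B$ are $o(1)$ on $[t_1,t_2]$. Consequently, it is $b$ that reaches $\zeta$. At time $t_2$, we have $(A,B)=(a\Pi_0,\zeta\Pi_0)+o(1)$ with $a\in[\zeta,1]$.

*Step 3: arrival.* The flow of $Q$ alone preserves pairs of the form $(a\Pi_0,b\Pi_0)$, on which it reads
$$\dot a=2a\big(1-\tfrac{11}4a+\tfrac{13}4b\big),\qquad\dot b=b\big(1+\tfrac{13}4a-\tfrac{27}4b\big).$$
The rectangle $(0,\frac54]\times(0,\frac34]$ is invariant, and $s\le1$ on it. The derivative of $\frac12(a-\frac54\log a)+(b-\frac34\log b)$ is a negative definite quadratic form in $(a-\frac54,b-\frac34)$. So solutions converge to $(\frac54,\frac34)$, uniformly over starting points in $[\zeta,1]\times\{\zeta\}$.

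Our initial condition and vector field differ from these by $o(1)$. By continuous dependence, the path enters the required neighborhood after a further time depending only on $\chi$, and $s\le1+o(1)$ meanwhile. The determinants $a^2\omega_A$ and $b^2\omega_B$ change by factors bounded in terms of $\chi$ during that time, so (11) gives the stated bounds. ∎

The third lemma describes the motion near the valley. Let $u=(u^{(1)},u^{(2)})\in\mathbb R^4$, where $u^{(j)}u^{(j)\mathsf T}$ is the best rank-one approximation of $W^{(j)}$ and the signs are chosen continuously in time. Let $\widehat Q(u)$ and $\widehat z(u)$ be the values of $Q$ and $z$ at these rank-one blocks.

By Lemma 1, the minimizers of $\widehat Q$ form a compact smooth curve $\Gamma$, locally parametrized by $\phi$. The Hessian of $\widehat Q$ is positive definite on the normal spaces of $\Gamma$. Let $r=\operatorname{dist}(u,\Gamma)$, and let $\phi$ now denote the parameter of the nearest point.

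**Lemma 4.** *Suppose that $r\le\chi$ and $E:=\det A+\det B+\delta/\tau_k\le\chi$. Then*
$$\dot r\le-cr+C(|f|+E),\qquad|\dot z|\le C(r+|f|+E),$$
$$\dot\phi=\varpi(\phi)\,\langle f,(-\sin\phi,\cos\phi)\rangle+O(r^2+|f|^2+E),$$
*where $c\le\varpi\le C$. Moreover, $\frac d{dt}\log\det A=\lambda_A(\phi)+O(\chi)$ and $\frac d{dt}\log\det B=\lambda_B(\phi)+O(\chi)$.*

*Proof.* Consider one block, with eigenvalues $\nu_1>\nu_2$, and write its equation $\dot W=SW+WS$ in the eigenbasis. Then $\dot\nu_1=2\nu_1S_{11}$, and the top eigenvector rotates at speed $S_{12}(\nu_1+\nu_2)/(\nu_1-\nu_2)$. Since $c\le\nu_1\le C$ and $\nu_2=O(E)$, we get $\dot u^{(j)}=S^{(j)}u^{(j)}+O(E)$. By (8),
$$\dot u=-\tfrac12\nabla\widehat Q(u)+\tfrac12\nabla_u\langle f,\widehat z(u)\rangle+O(E),$$
where $f$ is held fixed in the second gradient.

We have $\nabla\widehat Q(u)=\mathsf H(u-\Gamma(\phi))+O(r^2)$, where $\mathsf H$ is the Hessian at $\Gamma(\phi)$. Pairing $\dot u$ with $\nabla r=(u-\Gamma(\phi))/r$ gives the first bound. The second follows from $\|\dot W^{(j)}\|\le C(|\dot u|+E)$.

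For the third, pair $\dot u$ with $\nabla\phi=\Gamma'/|\Gamma'|^2+O(r)$, and use $\mathsf H\Gamma'=0$ and $\widehat z(\Gamma(\phi))=(\cos\phi,\sin\phi)$. This gives the formula with $\varpi=1/(2|\Gamma'|^2)$. The last claim follows from (3), (8), Lemma 1 and $|f|=o(1)$. ∎

*Proof of Theorem 1.* Let $\bar t\le T_{k-2}$ be the largest time such that, on $[t_0,\bar t]$,
$$r\le\chi,\qquad|f|\le4\bar F,\qquad\max\{\det A,\det B\}\le e^{-t/40}. \tag{12}$$
By Lemmas 2 and 3, these inequalities are strict at $t_0$. We show that they are strict on all of $[t_0,\bar t]$, which forces $\bar t=T_{k-2}\ge2^{k/2}L$. Since (12) implies $s=1+O(\chi)$, this proves the theorem.

*Distance and force.* By (9) and (12), and because $\bar F\ge1/\tau_k$ on this interval, we have $E=o(\bar F)$. Lemma 4 and (9) then yield
$$r(t)\le C\chi^2e^{-c(t-t_0)}+C\bar F(t)<\chi .$$
For $t\ge3L$, the exponential term is $o(\bar F)$, so $r\le C\bar F$ and $|\dot z|\le C\bar F\le\chi^{-1}\bar F$. The hypothesis of Lemma 2 therefore holds up to time $\bar t$. In particular, $|f|<4\bar F$.

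*Position in the valley.* Combining Lemmas 2 and 4,
$$\dot\phi=\varpi(\phi)\big[-\alpha_0\sin\phi+\alpha_1\sin(\phi_*-\phi)\big]+O(\chi^2\bar F)+O\big(\chi^4e^{-c(t-t_0)}\big).$$
On $[t_0,3L]$, we have $\alpha_1=0$. The first two terms together decrease $|\phi|$ whenever $C\chi^2\le|\phi|\le1$, and the last term has integral $O(\chi^4)$. Since $\phi(t_0)=O(\chi^2)$, we get $|\phi|\le\chi$ on this interval.

After time $3L$, the last term is absorbed by the second. Because $\phi_*<\pi$, the velocity points inwards at both ends of $[-\chi,\phi_*+\chi]$, so $\phi$ stays in this interval. In epoch $i$ and outside the windows, $|\phi-\phi_i|$ decreases at rate at least $c\chi\bar F\ge c\chi^{-2}/T_i$ whenever it is at least $\chi$. A time $\chi T_i$ therefore suffices to bring it down to $\chi$.

It follows that $|\phi-\phi_i|\le\chi$ throughout the part of epoch $i$ lying in $[t_0,\bar t]$, except on a set of length at most $4\chi T_i$. The exceptional times before $t$ have total length $O(\chi t)$.

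*Determinants.* Let $\ell(t)$ be the time spent in odd epochs before $t$. These epochs are the intervals $[T,\frac{21}{20}T]$ with $T=8L,16L,\dots$. Hence $\ell(t)=0$ for $t\le8L$, and in general
$$\frac{t-8L}{20}\le\ell(t)\le\frac t{10}.$$
Integrating the rates in Lemma 4, and using (5) and Lemma 3, we obtain
$$\log\det A\le-\tfrac12L+6mt-\tfrac78\ell(t)+C\chi t\le\big(-\tfrac7{160}+6m+C\chi\big)t\le-\tfrac t{30},$$
$$\log\det B\le-\tfrac14t_0-\tfrac12(t-t_0)+\tfrac72\ell(t)+C\chi t\le-\tfrac t{30}.$$
In the second line, we used $\ell(t)=0$ if $t\le8L$, and $t_0\le t/4$ otherwise. So the last inequality in (12) is also strict. ∎

## 4 Statistical Applications of the Main Results

We first record what the theory of [1] gives for trace regression. We then show that no version of this guarantee holds for the factorized flow.

### 4.1 Mirror Descent and Commuting Designs

**Proposition 1.** *Let $P$ be bounded, $d\ge2$ and $\gamma\le1/d$. Mirror descent with $\psi(W)=\operatorname{tr}(W\log W-W)$, started at $\gamma I$, has a stopping time $t^\star$ such that*
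$$\mathbb E\,\mathcal E(W_{t^\star})\le C\log^2(1/\gamma)\sqrt{\frac{\log d}n}.$$
*If the matrices in the support of $X$ commute, the same holds for (1) started at $W_0=\gamma I$.*

*Proof.* Apply (2) with $\varepsilon=n^{-1/2}$ and with $W'$ a minimizer of $R$ over $\mathcal F$. We have $D_\psi(W',\gamma I)\le L+1$, and
$$0\le D_\psi(W',W/2)=D_\psi(W',W)+(\log2)\operatorname{tr}W'-\tfrac12\operatorname{tr}W.$$
Hence $\operatorname{tr}W_{t^\star}\le2L+4$ and $R_n(W_{t^\star})\le R_n(W')+n^{-1/2}$.

By symmetrization and contraction, the expected supremum of $|R-R_n|$ over the trace ball of radius $2L+4$ is at most $CL^2\big(n^{-1/2}+\mathbb E\|\frac1n\sum_i\epsilon_iX_i\|_{\rm op}\big)$, where the $\epsilon_i$ are independent uniform signs. The last expectation is at most $C\sqrt{(\log d)/n}$ by [21, Theorem 4.1.1].

For commuting designs, $W_t$ stays diagonal in a common eigenbasis, and (1) becomes $\frac d{dt}\log W_t=-2\nabla R_n(W_t)$. This is the same path at twice the speed. ∎

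### 4.2 Failure at Every Time and Every Scale

Given the sample, let $\mathcal T$ be the set of all matrices $W_t$ produced by (1), over all $t\ge0$, all $\gamma>0$ and all initializations of scale $\gamma$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every large enough $n$, there is a bounded distribution $P$ in dimension $d\le2n^3$ with the following properties.*

1. *$Y=\langle X,W'\rangle+\xi$, where $W'\in\mathcal F$ has rank two and $\xi$ is symmetric and independent of $X$.*
2. *$X$ is diagonal, apart from the entries $(1,2)$, $(3,4)$ and their transposes.*
3. *With probability tending to one as $n\to\infty$,*
$$\inf_{W\in\operatorname{conv}\mathcal T}\mathcal E(W)\ge c .$$

On the same distribution, Proposition 1 with $\gamma=1/d$ gives mirror descent an expected excess risk of $O(n^{-1/2}\log^{5/2}n)$.

*Proof.* The constants $\chi$ and $\delta$ are now fixed as in Theorem 1, and other constants may depend on them. It suffices to give a construction with $\operatorname{tr}W'\le C$ and $\xi$ a uniform sign. Indeed, dividing $Y$ and $W'$ by $1+\operatorname{tr}W'$ divides $\mathcal T$ by the same number and the excess risk by its square. So we work with $\mathcal E(W)=\mathbb E\langle X,W-W'\rangle^2$.

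*The distribution.* Let $k$ be the smallest even integer with $2^{k/2}\ge\sqrt n/(\log n)^{1/4}$. Put
$$\beta=\sqrt{\frac{\log n}{20n}},\qquad d_2=\lceil n^{3/2}\rceil .$$
For large $n$, we have $n^{-3/2}\le e^{-k}\le n^{-7/5}$. Moreover, $\tau_k=o(\sqrt n)$ and $1/\beta=o(2^{k/2})$.

Split the coordinates into groups I, II and III, of sizes $k+4$, $d_2$ and $n^3$. Let $W'$ be the matrix of Section 3 on group I, padded with zeros. With $p=\sum_jp_j$ as in (7), draw $X$ as follows.

- With probability $p_j/(2p)$, it equals $H_j$ on group I, for $j=1,\dots,k+5$.
- With probability $\frac12-n^{-2}$, it is diagonal on group II, with independent $\pm1$ entries of mean $\beta$.
- With probability $n^{-2}$, it is the identity on group III.

In each case, all other entries are zero.

Let $w$ be the diagonal of $W$ on group II, and let $W^{\rm III}$ be its block on group III. For a constant $K$ chosen below, define the affine function
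$$\Phi(W)=(2-s)+K\beta\sum_jw_j+\frac1n\operatorname{tr}W^{\rm III}.$$
The three types of input give, respectively,
$$(2-s)^2\le4p\,\mathcal E(W),\qquad\Big(\beta\sum_jw_j\Big)^2\le3\mathcal E(W),\qquad\Big(\frac1n\operatorname{tr}W^{\rm III}\Big)^2\le\mathcal E(W).$$
Thus $|\Phi|\le C\sqrt{\mathcal E}$, and it suffices to prove that $\Phi\ge\frac12$ on $\mathcal T$. Note that the last two terms of $\Phi$ are non-negative on $\mathcal T$.

*The sample.* We list events of probability $1-o(1)$, none of which involves the initialization. First, no input of the third type is sampled. Then, up to an additive constant,
$$R_n(W)=\frac1{2p}\widetilde{\mathcal L}(W)+R^{\rm II}(w),\qquad R^{\rm II}(w)=\frac1n\sum_{i\in J}(\langle\epsilon_i,w\rangle-\xi_i)^2 .$$
Here $J$ indexes the inputs of the second type, and $\epsilon_i$ are their diagonals. The loss $\widetilde{\mathcal L}$ is (7), with each weight multiplied by the ratio of the observed to the expected count of $H_j$, and with each measurement shifted by its average noise.

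For the five terms of $Q$, the relative errors in the weights and the shifts are $O_P(n^{-1/2})=o_P(1/\tau_k)$. Each timer has expected count at least $c\sqrt n$. By Chebyshev's inequality and a union bound, the corresponding errors for all $k$ timers are at most $n^{-1/5}$. They shift $\rho_i$ by $O(kn^{-1/5})$. Hence $\widetilde{\mathcal L}$ is a $\delta$-perturbation of $\mathcal L$.

Next, $|J|/n=\frac12+o(1)$. By Hoeffding's inequality and a union bound, $\max_j|\sum_{i\in J}\xi_i\epsilon_{ij}|\le2\sqrt{n\log n}$. Expanding the square gives
$$R^{\rm II}(w)\ge\tfrac12-o(1)-18\beta\|w\|_1\qquad\text{for all }w. \tag{13}$$

Finally, we construct a non-negative vector that nearly interpolates the noise. Condition on $J$ and the $\xi_i$, and let
$$w_j^\circ=\frac{Z_j}{\beta d_2},\qquad Z_j=\prod_{i\in J}\frac{1+\beta\xi_i\epsilon_{ij}}{1+\beta\epsilon_{ij}} .$$
The $Z_j$ are independent likelihood ratios, with
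$$\mathbb EZ_j=1,\qquad\mathbb E[Z_j\epsilon_{ij}]=\beta\xi_i,\qquad\mathbb EZ_j^2\le\Big(1+\frac{4\beta^2}{1-\beta^2}\Big)^n\le n^{1/4}.$$
So $\langle\epsilon_i,w^\circ\rangle$ has mean $\xi_i$, and $\|w^\circ\|_1$ has mean $1/\beta$. Both have variance at most $\mathbb E\|w^\circ\|_2^2\le n^{1/4}/(\beta^2d_2)=o(1)$. Therefore, with probability $1-o(1)$,
$$R^{\rm II}(w^\circ)=o(1),\qquad\|w^\circ\|_1\le2/\beta,\qquad\|w^\circ\|_\infty\le1. \tag{14}$$

*The trajectories.* Assume that all these events hold, and fix an initialization of scale $\gamma$. The three groups evolve separately. Each $H_j$ has rank at most five, so $\widetilde{\mathcal L}(W_0)\le C(1+\gamma)^2$. Since $\widetilde{\mathcal L}$ is non-increasing, $s\le C_1(1+\gamma)$ at all times, for some constant $C_1$. Set $K=100C_1$. There are three cases.

*Case 1: $\gamma>e^{-k}$.* Group III never moves. Since $\gamma\ge n^{-3/2}$,
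$$\Phi\ge\tfrac12n^2\gamma-C_1(1+\gamma)\ge\tfrac12.$$

*Case 2: $\gamma\le e^{-k}$ and $t\le15L/\beta$.* Group I follows the flow of $\widetilde{\mathcal L}$ at speed $1/(2p)$, and $t/(2p)\le2^{k/2}L$. Theorem 1 gives $\Phi\ge2-s\ge\frac12$.

*Case 3: $\gamma\le e^{-k}$ and $t>15L/\beta$.* On group II, we have $\dot w_j=-2w_j\,\partial_jR^{\rm II}$, which is entropic mirror descent. Let
$$D_t=\sum_j\Big(w_j^\circ\log\frac{w_j^\circ}{w_j(t)}-w_j^\circ+w_j(t)\Big)\ge0.$$
By convexity, $\dot D_t\le-2\big(R^{\rm II}(w(t))-R^{\rm II}(w^\circ)\big)$. By (14),
$$D_0\le\frac2\beta\log\frac2\gamma+2\gamma d_2\le\frac{3L}\beta.$$
Since $R^{\rm II}(w(t))$ is non-increasing, integration gives
$$R^{\rm II}(w(t))\le R^{\rm II}(w^\circ)+\frac{D_0}{2t}\le\frac1{10}+o(1).$$
Now (13) gives $\beta\|w(t)\|_1\ge1/50$. As $w(t)\ge0$, we conclude that $\Phi\ge2-2C_1+K/50=2$. ∎

## 5 Future Directions

Theorem 2 is a worst-case statement. The distribution depends on $n$, and we have made no attempt to optimize the very small constant $c$. Our proofs treat gradient flow, and an extension to fixed step-sizes would require discrete versions of the estimates above. They are also specific to $UU^{\mathsf T}$. For $UU^{\mathsf T}-VV^{\mathsf T}$, the product of the determinants of corresponding blocks is conserved, so the construction does not carry over.

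The failure we exhibit needs a valley whose unstable directions can be exchanged at almost no cost in loss. It would be useful to identify conditions on the design, weaker than commutativity or restricted isometry, that exclude such valleys. Rank-one designs $X=xx^{\mathsf T}$, which correspond to two-layer networks with quadratic activations, are a natural first case.
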